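# Multilevel Dual Free SDCA for Empirical Risk Minimization with Sparse Data and Non-convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a faster algorithm for $\ell_2$-regularized empirical risk minimization with smooth losses that may be non-convex, provided their average is convex. He, Tappenden and Takáč (2018) analysed adaptive dual free SDCA in this setting. Their bounds are linear in the condition number $\kappa$ for convex losses and quadratic otherwise. We run dual free SDCA at the bottom of a hierarchy of feature samples. Up to subpolynomial factors, the running time is the input size plus $\sum_j s_j[(M/\lambda)^{1/2}]_{jj}$, where $s_j$ counts the nonzeros of feature $j$ and $M$ is the weighted second moment matrix of the data. For accelerated primal coordinate descent, the square root is taken after the diagonal, which can be worse by a polynomial factor. A sharper form of the bound also improves on accelerated SDCA and Katyusha X.

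We also give a variant that uses only inner products of examples. It handles non-convex losses with $\tilde O(n+\sqrt{n\kappa})$ dual coordinate updates, at an amortized cost of $\tilde O(n)$ each. A parallel variant concludes the paper.

**Keywords:** SDCA, Non-convex Losses, Sparse Data, Non-uniform Sampling, Multilevel Methods

## 1 Introduction

This paper concerns the cost of fitting a linear predictor. Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of a data matrix $X$, let $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ be losses, and let $\lambda>0$. The problem is

$$
\min_{w\in\mathbb R^d}\;P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2. \tag{P}
$$

Each $\phi_i'$ is $\tilde L_i$-Lipschitz, and we put $\kappa=\frac1{n\lambda}\sum_i\tilde L_i\|x_i\|^2$. In **Case I** every loss is convex. In **Case II** only the average $\frac1n\sum_i\phi_i(x_i^Tw)$ is assumed convex.

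Stochastic Dual Coordinate Ascent (SDCA) [1] keeps one dual variable per example. Its dual free form [2] needs no conjugate functions, so it also applies in Case II. Building on [3, 4], He, Tappenden and Takáč [5] proposed adfSDCA, which recomputes all $n$ dual residues before choosing the coordinate to update. Their Theorem 1 gives $\tilde O(n+\tilde LQ/\lambda)$ iterations in Case I, where $\tilde L=\max_i\tilde L_i$ and $Q=\frac1n\sum_i\|x_i\|^2$. Note that $\tilde LQ/\lambda\ge\kappa$. For unit examples with a common smoothness constant, their Theorem 2 gives $\tilde O(n+\kappa^2)$ iterations in Case II.

Acceleration lowers these counts to $\tilde O(n+\sqrt{n\kappa})$ in Case I [6, 7, 8] and to $\tilde O(n+n^{3/4}\sqrt\kappa)$ in Case II [2, 9]. Both are optimal for general finite sums given by component oracles [10, 11], so further progress has to use the matrix $X$. Accelerated coordinate descent on the features [7, 12] does so, and it applies in both cases.

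More is known for least squares. Agarwal et al. [13] combine leverage score sampling with acceleration, and extend the result to losses whose curvature is bounded above and away from zero. Dereziński and Sidford [14] use recursive preconditioning to obtain bounds in terms of generalized means of singular values. These two papers are the closest to ours in technique. For convex losses, feature sketching followed by recovery through the dual appears in [15, 16]. Interior point methods for convex losses and linear programs [17–20] avoid polynomial dependence on $\kappa$, but they need dense linear algebra or special sparsity.

**Notation and Assumptions.** We assume that $\tilde L_i>0$ and that $X$ has no zero row or column. Feature $j$ has $s_j$ nonzeros, $s=\max_js_j$, and $N=\operatorname{nnz}(X)$. Define

$$
A=\operatorname{diag}\big(\sqrt{\tilde L_i/n}\big)X,\qquad M=A^TA,\qquad K=AA^T,
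$$

so that $\kappa=\operatorname{tr}M/\lambda$. Let $\Gamma_0=1+\max_iK_{ii}/\lambda$. Let $\Lambda$ be any known number with $1+\|M\|/\lambda\le\Lambda\le1+\kappa$. The examples are *normalized* if all $K_{ii}$ are equal, in which case $\Gamma_0=1+\kappa/n$. Our complexity measure is

$$
W(\Gamma)=\sum_{j=1}^ds_j\,\big[\psi_\Gamma(M/\lambda)\big]_{jj},\qquad \psi_\Gamma(t)=\min\{t,\sqrt t,\sqrt\Gamma\}, \tag{1}
$$

where $\psi_\Gamma$ acts on the eigenvalues.

Given $w^{(0)}$ and $\epsilon,\zeta\in(0,1/3]$, we seek a point $w$ such that, with probability at least $1-\zeta$,

$$
P(w)-P(w^*)\le\epsilon\,\big(P(w^{(0)})-P(w^*)\big). \tag{2}
$$

Arithmetic is exact. Evaluating one $\phi_i'$ or drawing one random number counts as one operation. Put $\ell=3+\log\big(nd(1+\kappa)\zeta^{-1}\log(1/\epsilon)\big)$. In our results, $\tilde O$ hides $\ell^{O(1)}$, and $\widehat O$ hides the subpolynomial factor

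$$
\ell^{O(1)}\exp\big(O(\sqrt{\log\Lambda\,\log\ell})\big).
$$

Informal comparisons omit the factor $\log(1/\epsilon)$.

### 1.1 Contributions

**Non-convex losses.** In Case II we solve (P) in $\widehat O(N+W(\Lambda))$ operations (Theorem 2). Here

$$
W(\Lambda)\le\sum_js_j\big[(M/\lambda)^{1/2}\big]_{jj}\le s\sqrt{\operatorname{rank}(X)\,\kappa}.
$$

Up to the hidden factor, this is never worse than the bound for accelerated primal coordinate descent. The main new tool is Lemma 1. It converts the solution of a problem on sampled features into a constant-factor decrease of the original error, without duality or convexity of the individual losses.

**Sparse data.** In Case I the cost falls to $\widehat O(N+W(\Gamma_0))$ (Theorem 1). For normalized examples this is also never worse than the accelerated SDCA bound, again up to the hidden factor. Every matrix we use consists of rescaled columns of $A$, so no dense matrix is formed.

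The table compares the bounds for normalized examples, omitting subpolynomial factors. It includes two families in which $\kappa=n^2$ and the columns of $A$ have equal norms. In family (a), $d=n^{3/2}$, $s=O(1)$ and the spectrum is arbitrary. In family (b), $X$ is dense, $n=2d$, and the $j$th eigenvalue of $M/\lambda$ has order $\kappa/j^2$.

| Method | Cases | Operations | (a) | (b) |
|---|---|---|---|---|
| Accelerated SDCA [6–8] | I | $N\sqrt{1+\kappa/n}$ | $n^2$ | $n^{5/2}$ |
| Accelerated dual free SDCA, Katyusha X [2, 9] | I, II | $N(1+n^{-1/4}\sqrt\kappa)$ | $n^{9/4}$ | $n^{11/4}$ |
| Accelerated primal coordinate descent [7, 12] | I, II | $\sum_js_j\sqrt{1+M_{jj}/\lambda}$ | $n^{7/4}$ | $n^{5/2}$ |
| This paper | I, II | $N+W(\Lambda)$ | $n^{3/2}$ | $n^2$ |

In both families the new bound is almost linear in the input size.

**Kernel variant.** Shalev-Shwartz [2] asked whether $n^{3/4}$ can be replaced by $n^{1/2}$ in Case II. For general component oracles it cannot [11]. We show that it can in the setting of [5], where all dual residues are available at every step (Theorem 3).

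**Parallel variant.** The work bound $\widehat O(N+W(\Lambda))$ is attained with sequential depth $\widehat O(\sqrt\Lambda)$, which is the iteration count of accelerated gradient descent (Theorem 4).

**Limits of the results.** Theorems 1 and 2 give no gain when $d\le n$ and $M$ is a multiple of the identity. For dense least squares, [14] can be faster. Interior point methods win when $\kappa$ is large enough. The results are theoretical, and we report no experiments.

### 1.2 Outline

Section 2 describes the algorithm, and Section 3 states its guarantees in the two cases. Sections 4 and 5 treat the kernel and parallel variants. All proofs are in the Appendix.

## 2 The Multilevel Dual Free SDCA Algorithm

Let $F(z)=\frac1n\sum_i\phi_i\big(z_i\sqrt{n/\tilde L_i}\big)$, so that $P(w)=F(Aw)+\frac\lambda2\|w\|^2$. The function $F$ is separable and has a 1-Lipschitz gradient. In both cases it is convex on $\mathcal R=\operatorname{range}(A)$.

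**Definition 1.** Let $B$ be a matrix whose columns are nonzero vectors in $\mathcal R$, and let $\rho>0$. A *$(B,\rho)$-problem* asks for the minimizer $u^*$ of

$$
G(u)=H(Bu)+c^Tu+\frac\rho2\|u\|^2,
$$

where $c$ is arbitrary and $H$ is either $\frac12\|\cdot\|^2$ or $F(z_0+\cdot)$ with $z_0\in\mathcal R$. A *$\delta$-solution* from the starting point $u_0$ is a point $u$ with $\|u-u^*\|\le\delta\|u_0-u^*\|$.

Every such $G$ is $\rho$-strongly convex, and (P) is an $(A,\lambda)$-problem.

**Definition 2.** Two such matrices $B$ and $\tilde B$ are *$\rho$-close* if

$$
\tfrac12(BB^T+\rho I)\preceq\tilde B\tilde B^T+\rho I\preceq2(BB^T+\rho I).
$$

Suppose that $\tilde B$ is $\rho$-close to $B$ and has far fewer columns. Algorithm 1 uses $\tilde B$ to find a good change $\tilde Bu$ in the predictions. It then reproduces that change approximately with the columns of $B$, by ridge regression.

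> **Algorithm 1: Feature reduction step**
>
> **Input:** a $(B,\rho)$-problem $G$, a point $w$, and a matrix $\tilde B$ that is $\rho$-close to $B$.
>
> 1. Compute $g=\nabla G(w)$ and $h=(B^TB+\rho I)^{-1}g$.
> 2. Find the minimizer $u$ of $H(Bw+\tilde Bu)+(Bh-\nabla H(Bw))^T\tilde Bu+\rho\|u\|^2$.
> 3. Compute $\Delta=(B^TB+\rho I)^{-1}B^T\tilde Bu-h$.
> 4. Return $w^+=w+\Delta/2$.

Step 2 is a $(\tilde B,2\rho)$-problem. The two linear systems will be reduced to quadratic $(\tilde B,\rho)$-problems.

We obtain close matrices by sampling. The *ridge leverage score* [21, 22] of column $a_j$ of $A$ is

$$
\tau_j(\rho)=a_j^T(K+\rho I)^{-1}a_j=[M(M+\rho I)^{-1}]_{jj}.
$$

Given estimates $\hat\tau_j\in[\tau_j(\rho),12\tau_j(\rho)]$, set $p_j=\min\{1,C\ell\hat\tau_j\}$ for a large constant $C$. A *sample at level $\rho$* keeps the column $a_j/\sqrt{p_j}$ with probability $p_j$, independently for each $j$. It is redrawn if it has more than $2\sum_jp_js_j$ nonzeros.

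Samples shrink as $\rho$ grows. We therefore alternate between sampling features and increasing the regularization. At the last level we use dual free SDCA (dfSDCA). For a $(B,\rho)$-problem with $H=\sum_iH_i$, it starts from $\alpha=-\nabla H(Bu_0)$ and maintains $u=(B^T\alpha-c)/\rho$. Each step picks a nonzero row $b_i$ of $B$ uniformly and sets

$$
\alpha_i\leftarrow\alpha_i-\tfrac13r_i,\qquad r_i=\alpha_i+H_i'(b_i^Tu). \tag{3}
$$

Zero rows are ignored throughout.

> **Algorithm 2: Multilevel dual free SDCA**
>
> **Input:** problem (P), a point $w^{(0)}$, and $\Gamma\in[\Gamma_0,\Lambda]$.
>
> 1. Let $q$ be the least power of two with $q\ge4\exp\sqrt{\log\Gamma\log\ell}$. Put $J=\lceil\log_q\Gamma\rceil$ and $\rho_k=\lambda q^k$.
> 2. Estimate the scores as in Appendix A.4. Draw a sample $A_k$ at level $\rho_k$ for $0\le k\le J$, and put $A_{-1}=A$.
> 3. Apply Reduce$(0)$ to (P).
>
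> **Reduce$(k)$** solves an $(A_{k-1},\rho_k)$-problem. It repeats Algorithm 1 with $\tilde B=A_k$ and sends all subproblems to Solve$(k)$.
>
> **Solve$(k)$** solves an $(A_k,\mu)$-problem with $\mu\in\{\rho_k,2\rho_k\}$. It returns at once if $A_k$ has no columns. Otherwise:
>
> - If $k<J$, it runs the accelerated proximal method of Lemma 3, and sends the resulting $(A_k,\rho_{k+1})$-problems to Reduce$(k+1)$.
> - If $k=J$ in Case I, it runs dfSDCA.
> - If $k=J$ in Case II, it uses Lemma 3 to raise the regularization to $4\rho_J\sqrt{\Lambda/\Gamma}$, and runs dfSDCA on the subproblems.

## 3 Convergence Analysis

The first lemma is the basis of the method.

**Lemma 1.** *In both cases, Algorithm 1 satisfies*

$$
G(w^+)-\min G\le\tfrac{13}{14}\big(G(w)-\min G\big).
$$

The next lemma accounts for inexact subproblems and for the linear systems.

**Lemma 2.** *Let $B$ and $\tilde B$ be $\rho$-close. Let $\chi\ge1+\max\{\|B\|^2,\|\tilde B\|^2\}/\rho$, $\delta\le1/(100\chi^3)$ and $\eta\le1/2$. An $\eta$-solution of a $(B,\rho)$-problem can be computed with $O(\log(\chi/\eta)\log(\chi/\delta))$ calls for $\delta$-solutions of $(\tilde B,\rho)$- or $(\tilde B,2\rho)$-problems. Each call needs $O(\operatorname{nnz}B+\operatorname{nnz}\tilde B)$ further operations.*

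The remaining two lemmas are versions of known results: accelerated proximal point iteration [23, 24] and the analysis of dfSDCA [2]. We prove them in the form we need.

**Lemma 3.** *Let $\rho\ge\mu$, $t=\rho/\mu$, $\delta\le1/(6t)$ and $\eta\le1/2$. An $\eta$-solution of a $(B,\mu)$-problem can be computed with $O(\sqrt t\log(t/\eta))$ calls for $\delta$-solutions of $(B,\rho)$-problems. Each call needs $O(\operatorname{nnz}B)$ further operations.*

**Lemma 4.** *Consider a $(B,\rho)$-problem with $\chi\ge1+\|B\|^2/\rho$. Suppose that all rows satisfy $\|b_i\|^2\le2\gamma\rho$ for some $\gamma\in(0,1]$. Suppose also that every $H_i$ is convex, or that $\gamma\|B\|^2\le\rho$. Then for $\delta,\pi\in(0,1/2]$, with probability at least $1-\pi$, dfSDCA finds a $\delta$-solution in $O\big(\operatorname{nnz}(B)\log\frac{\chi}{\delta\pi}\big)$ operations.*

### 3.1 Case I: Every loss is convex

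**Theorem 1.** *In Case I, run Algorithm 2 with $\Gamma=\Gamma_0$. With probability at least $1-\zeta$, it returns a point satisfying (2) after*

$$
\widehat O\Big(\big(N+W(\Gamma_0)\big)\log(1/\epsilon)\Big)
$$

*operations, including all preprocessing.*

The following inequalities relate this to earlier bounds.

**Lemma 5.** *For every $\Gamma\ge1$ we have $W(\Gamma)\le\min\{N\sqrt\Gamma,\,s\kappa\}$ and*

$$
W(\Gamma)\le\sum_js_j\big[(M/\lambda)^{1/2}\big]_{jj}\le\min\Big\{\sum_js_j\sqrt{M_{jj}/\lambda},\;s\sqrt{\operatorname{rank}(X)\,\kappa}\Big\}.
$$

An iteration of adfSDCA refreshes $n\ge s$ residues. Thus $W(\Gamma_0)$ is at most the cost of $\min\{\kappa,\sqrt{\operatorname{rank}(X)\kappa}\}$ such iterations, against $n+\tilde LQ/\lambda$ in [5].

Unequal examples can be balanced by splitting example $i$ into $\lceil nK_{ii}/\operatorname{tr}K\rceil$ equal parts. This preserves $P$ and $M$, at most doubles the number of rows, and gives $\Gamma_0\le1+\kappa/n$. The numbers $s_j$ then count the parts.

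### 3.2 Case II: Only the average loss is convex

**Theorem 2.** *In Case II, run Algorithm 2 with any $\Gamma\in[\Gamma_0,\Lambda]$. With probability at least $1-\zeta$, it returns a point satisfying (2) after*

$$
\widehat O\Big(\big(N+(\Lambda/\Gamma)^{1/4}\,W(\Gamma)\big)\log(1/\epsilon)\Big)
$$

*operations, including all preprocessing. In particular, $\Gamma=\Lambda$ gives*

$$
\widehat O\Big(\Big(N+\sum_js_j\big[(M/\lambda)^{1/2}\big]_{jj}\Big)\log(1/\epsilon)\Big).
$$

At the other end of the range, take $\Gamma=\Gamma_0$ with normalized examples and $\kappa\ge n$. Lemma 5 gives

$$
(\Lambda/\Gamma_0)^{1/4}W(\Gamma_0)\le N(\Lambda\Gamma_0)^{1/4}=O(Nn^{-1/4}\sqrt\kappa).
$$

So the bound of Katyusha X follows from the crude estimate $\psi_\Gamma\le\sqrt\Gamma$.

## 4 Kernel Dual Free SDCA

Suppose now that we can read the entries of $K$ but not the features. As in [5], we store $w=A^T\alpha$ and keep all dual residues current. Changing one coordinate of $\alpha$ then costs $O(n)$ operations.

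By Lemma 3 and rescaling, it is enough to treat an $(A,1)$-problem with $H=F$, $c=A^T\beta$ and $\operatorname{tr}K\le n$. Its gradient is $A^Tr$, where $r=\alpha+\beta+\nabla F(K\alpha)$ is the dual residue.

Let $n\ge2$, $m=\lceil\log_2n\rceil$, $\nu_k=n2^{-k}$ and $n_k=\lceil C\ell2^k\rceil$. For $1\le k\le m$, draw a matrix $S_k$ with $n_k$ independent columns. Each column equals $\sqrt{\operatorname{tr}K/(n_kK_{ii})}\,e_i$ with probability $K_{ii}/\operatorname{tr}K$. Define

$$
T_0=0,\qquad T_k=S_k(S_k^TKS_k+\nu_kI)^{-1}S_k^TK,\qquad T_{m+1}=I.
$$

Differences of these operators split the residue into scales, as in classical multilevel preconditioning [25]. The operators are applied iteratively and are never formed.

> **Algorithm 3: Kernel dual free SDCA**
>
> Repeat:
>
> 1. Compute the dual residue $r$.
> 2. Choose $k\in\{0,\dots,m\}$ with probability proportional to $2^{-k}$.
> 3. Set $\alpha\leftarrow\alpha-(8\nu_k)^{-1}(T_{k+1}-T_k)^2r$ and update $K\alpha$.

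Step 3 is a mini-batch update of $O(\ell2^k)$ coordinates, so the expected batch size is $\tilde O(1)$.

**Theorem 3.** *In Case II, start from $w^{(0)}=0$ and combine Algorithm 3 with Lemma 3. With probability at least $1-\zeta$, this finds $\alpha$ such that $w=A^T\alpha$ satisfies (2), using*

$$
\tilde O\big((n+\sqrt{n\kappa})\log(1/\epsilon)\big)
$$

*coordinate updates and $\tilde O\big(n(n+\sqrt{n\kappa})\log(1/\epsilon)\big)$ operations in total.*

This replaces $n+\kappa^2$ in [5] and $n+n^{3/4}\sqrt\kappa$ in [2]. With access to $K$ alone, the updates of those methods also cost $O(n)$ each. For $\kappa\le n$ our time is nearly linear in the size of $K$. Case II differs from Case I only when the examples are linearly dependent, so the gain concerns singular $K$.

## 5 Parallel Multilevel SDCA

The mini-batch results of [5] are aimed at multicore machines. In Algorithm 2, only dfSDCA works on one example at a time. When $\Gamma=\Lambda$, the problems at the last level have bounded condition number, so full gradient steps can replace it.

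**Theorem 4.** *Take $\Gamma=\Lambda$ and replace dfSDCA by gradient descent. In either case, with probability at least $1-\zeta$, Algorithm 2 achieves (2) on $b$ shared-memory processors in time*

$$
\widehat O\Big(\Big(\frac{N+W(\Lambda)}b+\sqrt\Lambda\Big)\log(1/\epsilon)\Big).
$$

## References

1. S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
2. S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. *ICML*, 2016.
3. D. Csiba, Z. Qu and P. Richtárik. Stochastic dual coordinate ascent with adaptive probabilities. *ICML*, 2015.
4. D. Csiba and P. Richtárik. Primal method for ERM with flexible mini-batching schemes and non-convex losses. arXiv:1506.02227.
5. X. He, R. Tappenden and M. Takáč. Dual free adaptive minibatch SDCA for empirical risk minimization. arXiv:1801.08436.
6. S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*, 2016.
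7. Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
8. Y. Jin, A. Sidford and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.
9. Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.
10. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
11. D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
12. Y. Nesterov and S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.*, 2017.
13. N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426.
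14. M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
15. L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.
16. J. Lacotte, M. Pilanci and M. Pavone. High-dimensional optimization in adaptive random subspaces. *NeurIPS*, 2019.
17. Y. T. Lee, Z. Song and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.
18. Y. P. Liu, R. Peng, C. Tang, A. Weng and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.
19. S. Jiang, L. Li, A. Sidford and C. Zhang. Two-sparse finite-sum optimization. arXiv:2612.06765.
20. S. Jiang, R. Kyng and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.
21. A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
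22. M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
23. R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.
24. H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
25. J. Bramble, J. Pasciak and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.
26. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
27. D. Leventhal and A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.
28. D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
29. D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
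30. M. Li, G. Miller and R. Peng. Iterative row sampling. *FOCS*, 2013.

## A Appendix

### A.1 Preliminaries

The substitution $u\mapsto\sqrt\rho\,u$ turns a $(B,\rho)$-problem into a $(B/\sqrt\rho,1)$-problem. It preserves Algorithm 1, dfSDCA and the notion of a $\delta$-solution. We therefore take $\rho=1$ when proving Lemmas 1, 2 and 4.

"With high probability" means with failure probability at most $e^{-C'\ell}$, where $C'$ can be made any constant by enlarging sample sizes and iteration counts by constant factors. We use three standard facts.

**(F1)** If $G$ has an $L$-Lipschitz gradient and minimum value $G^*$, then $\|\nabla G\|^2\le2L(G-G^*)$. Consequently $\sqrt{G-G^*}$ is $\sqrt{L/2}$-Lipschitz.

**(F2)** (Matrix Bernstein inequality [26].) Let $Y_j$ be independent symmetric matrices of order at most $n$ with mean zero. If $\|Y_j\|\le R$ and $\|\sum_j\mathbf EY_j^2\|\le R$, then $\Pr(\|\sum_jY_j\|\ge1/3)\le2ne^{-1/(20R)}$.

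**(F3)** (Randomized Gauss–Seidel [27].) Let $S$ be positive definite and $Sy^*=v$. Choose $i$ with probability $S_{ii}/\operatorname{tr}S$, and change $y_i$ so that equation $i$ holds. In expectation, this multiplies $\|y-y^*\|_S^2$ by at most $1-\lambda_{\min}(S)/\operatorname{tr}S$.

**Lemma 6.** *With high probability, a sample $\tilde A$ at level $\rho$ is drawn in $O(\ell N)$ operations and satisfies*

$$
-\tfrac13(K+\rho I)\preceq\tilde A\tilde A^T-K\preceq\tfrac13(K+\rho I),\qquad \operatorname{nnz}\tilde A=O\Big(\ell\sum_js_j\tau_j(\rho)\Big). \tag{4}
$$

*Proof.* Let $v_j=(K+\rho I)^{-1/2}a_j$, and let $\xi_j$ indicate that column $j$ is kept. Put $Y_j=(\xi_j/p_j-1)v_jv_j^T$, which vanishes if $p_j=1$. Otherwise $\|Y_j\|\le\tau_j/p_j\le1/(C\ell)$ and $\mathbf EY_j^2\preceq v_jv_j^T/(C\ell)$. Since $\sum_jv_jv_j^T\preceq I$, (F2) gives the first claim for a single draw.

By Markov's inequality, each draw is accepted with probability at least $1/2$. So $O(\ell)$ draws suffice with high probability, and a union bound covers them all. The size bound follows from the acceptance rule. ∎

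### A.2 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Put $\mathcal E=G(w)-\min G$ and

$$
D(z)=H(Bw+z)-H(Bw)-\nabla H(Bw)^Tz.
$$

On $\mathcal R$, the function $D$ is convex and $0\le D(z)\le\frac12\|z\|^2$. Every argument of $D$ below lies in $\mathcal R$. For all $y$,

$$
G(w+y)-G(w)=g^Ty+D(By)+\tfrac12\|y\|^2. \tag{5}
$$

Define

$$
\Phi(y,v)=g^Ty+D(\tilde Bv)+\tfrac12\|By-\tilde Bv\|^2+\tfrac12\|y\|^2.
$$

Convexity gives $D(By/2)\le\frac12D(\tilde Bv)+\frac14\|By-\tilde Bv\|^2$. By (5),

$$
G(w+y/2)-G(w)\le\tfrac12\Phi(y,v)\qquad\text{for all }y,v. \tag{6}
$$

For fixed $v$, the minimizer of $\Phi$ is $y=(B^TB+I)^{-1}B^T\tilde Bv-h$. Using $I-B(B^TB+I)^{-1}B^T=(BB^T+I)^{-1}$, we obtain

$$
\min_y\Phi(y,v)=D(\tilde Bv)+(Bh)^T\tilde Bv-\tfrac12g^Th+\tfrac12(\tilde Bv)^T(BB^T+I)^{-1}\tilde Bv.
$$

Closeness gives $(BB^T+I)^{-1}\preceq2(\tilde B\tilde B^T+I)^{-1}$, so the last term lies in $[0,\|v\|^2]$. Let $\Psi(v)$ be the same expression with that term replaced by $\|v\|^2$. Then

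$$
\min_y\Phi(y,v)\le\Psi(v)\le\min_y\Phi(y,v)+\|v\|^2. \tag{7}
$$

Step 2 of Algorithm 1 minimizes $\Psi$, and Step 3 minimizes $\Phi(\cdot,u)$. By (6) and (7),

$$
G(w^+)-G(w)\le\tfrac12\min\Psi. \tag{8}
$$

To bound $\min\Psi$ we test a shortened optimal step, as in iterative refinement [28]. Let $w+y^*$ minimize $G$, and put $y=y^*/7$. Let $v$ minimize $\|\tilde Bv-By\|^2+\|v\|^2$, and put $e=\tilde Bv-By$. The other half of closeness gives

$$
\|e\|^2+\|v\|^2=(By)^T(\tilde B\tilde B^T+I)^{-1}By\le2\|y\|^2.
$$

By convexity and $D(0)=0$,

$$
D(\tilde Bv)\le\tfrac12D(2By)+\tfrac12D(2e)\le\tfrac17D(By^*)+\|e\|^2.
$$

Substituting in (7) yields

$$
\begin{aligned}
\Psi(v)&\le g^Ty+\tfrac17D(By^*)+\tfrac32\|e\|^2+\|v\|^2+\tfrac12\|y\|^2\\
&\le g^Ty+\tfrac17D(By^*)+\tfrac72\|y\|^2\\
&=\tfrac17\big(g^Ty^*+D(By^*)+\tfrac12\|y^*\|^2\big)=-\mathcal E/7.
\end{aligned}
$$

Together with (8), this proves the lemma. ∎

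*Proof of Lemma 2.* All subproblems in this proof start from zero.

**Linear systems.** Put $U=BB^T+I$ and $\tilde U=\tilde B\tilde B^T+I$. The solution of $(B^TB+I)x=f$ is $x=f-B^Tz^*$, where $Uz^*=Bf$. From $z=0$, iterate

$$
z\leftarrow z+\tfrac12\tilde U^{-1}r,\qquad r=Bf-Uz.
$$

The matrix $I-\frac12\tilde U^{-1}U$ is self-adjoint for the $U$-inner product, and its spectrum lies in $[0,3/4]$. So an exact step multiplies $\|z-z^*\|_U$ by at most $3/4$.

We have $\tilde U^{-1}r=r-\tilde B(\tilde B^T\tilde B+I)^{-1}\tilde B^Tr$, which requires one quadratic $(\tilde B,1)$-problem. A $\delta$-solution gives this vector with error at most $\chi\delta\|r\|$. Since $\|r\|\le\sqrt\chi\|z-z^*\|_U$, the inexact step contracts by a factor of at most $3/4+\chi^2\delta/2\le0.76$.

Initially $\|z^*\|_U\le\|f\|\le\chi\|x\|$, and always $\|B^T(z-z^*)\|\le\|z-z^*\|_U$. Hence $O(\log(\chi/\delta))$ steps give $x$ with error at most $\delta\|x\|$.

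**Error propagation.** Hats denote computed quantities. Let $u(p)$ minimize $D(\tilde Bu)+p^Tu+\|u\|^2$. By strong convexity this map is $\frac12$-Lipschitz, and $u(0)=0$. Step 2 uses $p=\tilde B^TBh$. Since $\|h\|\le\|g\|$ and $\|B\|\|\tilde B\|\le\chi$, we get in turn

$$
\begin{gathered}
\|\hat h-h\|\le\delta\|g\|,\qquad\|\hat p-p\|\le\chi\delta\|g\|,\qquad\|\hat p\|\le2\chi\|g\|,\\
\|\hat u-u\|\le2\chi\delta\|g\|,\qquad\|\hat u\|\le2\chi\|g\|,\qquad\|\hat\Delta-\Delta\|\le5\chi^2\delta\|g\|.
\end{gathered}
$$

The gradient of $G$ is $\chi$-Lipschitz. By (F1) and Lemma 1, the new error $\mathcal E^+$ satisfies

$$
\sqrt{\mathcal E^+}\le\Big(\sqrt{13/14}+\tfrac52\chi^3\delta\Big)\sqrt{\mathcal E}\le0.99\sqrt{\mathcal E}.
$$

As $\frac12\|w-u^*\|^2\le\mathcal E\le\frac\chi2\|w-u^*\|^2$, an $\eta$-solution is reached after $O(\log(\chi/\eta))$ repetitions.

**Cost.** Only coordinates of $\mathbb R^n$ that index a nonzero row of $B$ or $\tilde B$ are used. The shift $z_0$ is kept in one global array. We add $Bw$ to it before Step 2 and subtract $Bw$ afterwards. So the work outside each call is $O(\operatorname{nnz}B+\operatorname{nnz}\tilde B)$. If $H$ is quadratic, the shift only changes the linear term. ∎

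### A.3 Proof of Lemmas 3, 4 and 5

*Proof of Lemma 3.* The case $\rho=\mu$ is trivial, so let $L=\rho-\mu>0$. Consider the Moreau envelope

$$
E(y)=\min_u\Big\{G(u)+\frac L2\|u-y\|^2\Big\}.
$$

It has minimizer $u^*$, it is $\sigma$-strongly convex with $\sigma=L/t$, and its gradient $\nabla E(y)=L(y-\operatorname{prox}(y))$ is $L$-Lipschitz. Computing $\operatorname{prox}(y)$ is a $(B,\rho)$-problem. A $\delta$-solution from the starting point $y$ gives $g=\nabla E(y)$ with an error $e$ such that $\|e\|\le\delta\|g\|$.

Put $\theta=t^{-1/2}$. From $x=v=u_0$, run Nesterov's iteration

$$
y=\frac{x+\theta v}{1+\theta},\qquad x^+=y-\frac gL,\qquad v^+=(1-\theta)v+\theta y-\frac\theta\sigma g.
$$

Let $V=E(x)-E(u^*)+\frac\sigma2\|v-u^*\|^2$. For an exact step,

$$
\begin{aligned}
E(x^+)&\le E(y)-\tfrac1{2L}\|g\|^2,\\
E(y)&\le(1-\theta)\big[E(x)+g^T(y-x)\big]+\theta\big[E(u^*)+g^T(y-u^*)-\tfrac\sigma2\|y-u^*\|^2\big],\\
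\tfrac\sigma2\|v^+-u^*\|^2&\le\tfrac{\sigma(1-\theta)}2\|v-u^*\|^2+\tfrac{\sigma\theta}2\|y-u^*\|^2-\theta g^T\big((1-\theta)v+\theta y-u^*\big)+\tfrac1{2L}\|g\|^2.
\end{aligned}
$$

When these are added, the terms involving $g$ cancel, leaving $V^+\le(1-\theta)V$.

By (F1), the error $e$ changes $\sqrt{V^+}$ by at most $\|e\|/\sqrt L$. Since $\|g\|\le L\|y-u^*\|\le L\sqrt{2V/\sigma}$, this change is at most $\delta\sqrt{2tV}\le\frac\theta4\sqrt V$. Hence $\sqrt{V^+}\le(1-\theta/4)\sqrt V$. After $k$ steps,

$$
\|v-u^*\|\le\sqrt{1+t}\,(1-\theta/4)^k\|u_0-u^*\|.\qquad∎
$$

*Proof of Lemma 4.* Delete the zero rows, and let $m$ rows remain. Put

$$
\alpha^*=-\nabla H(Bu^*),\quad e=\alpha-\alpha^*,\quad y=u-u^*=B^Te,\quad f=\nabla H(Bu)-\nabla H(Bu^*).
$$

Then $r=e+f$, so $2e^Tr=\|e\|^2+\|r\|^2-\|f\|^2$ and $y^TB^Tr=\|y\|^2+f^TBy$. One step of (3) gives

$$
\begin{aligned}
m\big(\mathbf E\|e^+\|^2-\|e\|^2\big)&=-\tfrac13\|e\|^2+\tfrac13\|f\|^2-\tfrac29\|r\|^2,\\
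m\big(\mathbf E\|y^+\|^2-\|y\|^2\big)&\le-\tfrac23\big(\|y\|^2+f^TBy\big)+\tfrac29\gamma\|r\|^2.
\end{aligned}
$$

Convexity of $H(B\,\cdot)$ gives $f^TBy\ge0$. If every $H_i$ is convex, then $\gamma\|f\|^2\le f^TBy$. Under the other hypothesis, $\gamma\|f\|^2\le\gamma\|By\|^2\le\|y\|^2$. In either event, $V=\gamma\|e\|^2+\|y\|^2$ satisfies

$$
\mathbf EV^+\le\Big(1-\frac1{3m}\Big)V.
$$

Initially $V\le\chi^2\|u_0-u^*\|^2$. By Markov's inequality, $O(m\log\frac\chi{\delta\pi})$ steps give a $\delta$-solution with probability at least $1-\pi/2$.

The costs of the steps are independent. Each is $O(\operatorname{nnz}B)$ and has mean $O(\operatorname{nnz}(B)/m)$. A Chernoff bound gives the stated total with probability at least $1-\pi/2$. ∎

*Proof of Lemma 5.* Write $M/\lambda=V\operatorname{diag}(t_k)V^T$ with $V$ orthogonal. Then $[\psi_\Gamma(M/\lambda)]_{jj}=\sum_kV_{jk}^2\psi_\Gamma(t_k)$, and the weights $V_{jk}^2$ sum to one over either index.

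The inequalities $\psi_\Gamma(t)\le\sqrt\Gamma$, $\psi_\Gamma(t)\le t$ and $\psi_\Gamma(t)\le\sqrt t$ give the three bounds on $W(\Gamma)$. Jensen's inequality gives $\sum_kV_{jk}^2\sqrt{t_k}\le\sqrt{M_{jj}/\lambda}$. The Cauchy–Schwarz inequality gives $\sum_k\sqrt{t_k}\le\sqrt{\operatorname{rank}(X)\kappa}$. ∎

### A.4 Proof of Theorems 1 and 2

We first assume that the score estimates are available, and then show how to compute them. The argument for Case I is valid for every $\Gamma\in[\Gamma_0,\Lambda]$.

**Hypotheses of the lemmas.** Suppose all samples satisfy (4). Its matrix inequality remains true when $\rho$ increases. So both $A_{k-1}A_{k-1}^T+\rho_kI$ and $A_kA_k^T+\rho_kI$ lie between $\frac23(K+\rho_kI)$ and $\frac43(K+\rho_kI)$. Hence $A_{k-1}$ and $A_k$ are $\rho_k$-close.

Put $\chi=q+4\Lambda$ and $\delta=1/(100\chi^3)$, so that $\log(1/\delta)=O(\ell)$. Every internal call asks for a $\delta$-solution. Since $\|A_k\|^2\le\frac43\|K\|+\frac13\rho_k$, these values meet the hypotheses of Lemmas 2 and 3 at every level. The outermost call uses $\eta=\sqrt{\epsilon/(2\Lambda)}$, which implies (2).

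**The last level.** Put $\varrho=\Lambda/\Gamma\ge1$. Since $\rho_J\ge\Gamma\lambda\ge\max_iK_{ii}$, (4) shows that every row of $A_J$ has squared norm at most $2\rho_J$, and that $\|A_J\|^2\le2\varrho\rho_J$.

In Case I, Lemma 4 applies with $\gamma=1$. In Case II, it applies to the $(A_J,4\sqrt\varrho\,\rho_J)$-problems with $\gamma=\varrho^{-1/2}$, and Lemma 3 generates $O(\varrho^{1/4}\ell)$ of them. Write $N_k=\operatorname{nnz}A_k$. With high probability, Solve$(J)$ succeeds at cost $O(\ell^2\vartheta N_J)$, where $\vartheta=1$ in Case I and $\vartheta=\varrho^{1/4}$ in Case II.

**The recursion.** Let $\mathsf R_k$ and $\mathsf S_k$ be the costs of Reduce$(k)$ and Solve$(k)$ at accuracy $\delta$. Lemmas 2 and 3 give

$$
\mathsf R_k\le O(\ell^2)(N_{k-1}+N_k+\mathsf S_k),\qquad\mathsf S_k\le O(\ell\sqrt q)(N_k+\mathsf R_{k+1})\quad(k<J).
$$

Therefore

$$
\mathsf R_0\le O(\ell^2)N+\ell^{O(J+1)}\,\vartheta\sqrt q\,\sum_{k=0}^Jq^{k/2}N_k. \tag{9}
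$$

For $1\le a\le q\Gamma$ and $t\ge0$,

$$
\frac{\sqrt a\,t}{t+a}\le\min\{t,\sqrt t,\sqrt a\}\le\sqrt q\,\psi_\Gamma(t).
$$

Apply this with $a=q^k$ to the eigenvalues of $M/\lambda$, and take diagonal entries. This gives $q^{k/2}\tau_j(\rho_k)\le\sqrt q\,[\psi_\Gamma(M/\lambda)]_{jj}$. By (4), $q^{k/2}N_k=O(\ell\sqrt q\,W(\Gamma))$. So (9) becomes

$$
\mathsf R_0\le O(\ell^2)N+q\,\ell^{O(J+1)}\,\vartheta\,W(\Gamma). \tag{10}
$$

Our choice of $q$ gives $J\le1+\sqrt{\log\Gamma/\log\ell}$, so $q\ell^{O(J+1)}=\widehat O(1)$. Running the outermost call to accuracy $\eta$ multiplies (10) by $O(\log(1/\epsilon))$.

**Computing the scores.** We use Gaussian estimation [29] while gradually decreasing the regularization, as in [13, 30]. Consider the values $\rho=2^i\lambda$ in decreasing order. Begin with the least one that is at least $\max\{\operatorname{tr}K,\rho_J\}$. For that value, $\|a_j\|^2/\rho$ lies in $[\tau_j(\rho),2\tau_j(\rho)]$.

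Suppose that estimates in $[\tau_j,6\tau_j]$ are known at all values larger than $\rho$. Since $\tau_j(2\rho)\le\tau_j(\rho)\le2\tau_j(2\rho)$, doubling the estimates at $2\rho$ gives estimates in $[\tau_j(\rho),12\tau_j(\rho)]$. This lets us solve quadratic $(A,\rho)$-problems:

- If $\rho\ge\rho_J$, apply Lemma 4 directly with $\gamma=1$.
- If $\rho_k\le\rho<\rho_{k+1}$ with $k<J$, use the Case I recursion with levels $\rho,\rho_{k+1},\dots,\rho_J$. It has no more levels and no larger ratios than before, and $\tau_j(\rho)\le\tau_j(\rho_k)$. So (10) bounds its cost.

To sharpen the estimates, draw standard Gaussian vectors $\xi\in\mathbb R^d$ and $\xi'\in\mathbb R^n$, and let

$$
z=(K+\rho I)^{-1}(A\xi+\sqrt\rho\,\xi').
$$

Then $a_j^Tz$ is a centered Gaussian with variance $\tau_j(\rho)$. Over $O(\ell)$ independent draws, with high probability, its mean square lies in $[\frac12\tau_j,\frac32\tau_j]$ for every $j$.

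By the identity $(K+\rho I)^{-1}=\rho^{-1}\big(I-A(M+\rho I)^{-1}A^T\big)$, each $z$ requires one quadratic $(A,\rho)$-problem. With high probability $\|\xi\|^2+\|\xi'\|^2=O(n+d+\ell)$. So relative accuracy $e^{-O(\ell)}$ gives $\hat z$ with $\|\hat z-z\|\le\frac1{10}(\|K\|+\rho)^{-1/2}$.

As $\tau_j\ge\|a_j\|^2/(\|K\|+\rho)$, each $a_j^T\hat z$ is within $\sqrt{\tau_j}/10$ of $a_j^Tz$. Three times the computed mean square therefore lies in $[\tau_j,6\tau_j]$, which continues the induction. There are $O(\ell)$ values of $\rho$, so preprocessing costs at most $\ell^{O(1)}$ times (10).

**Probability.** Only the samples, the Gaussian estimates and the runs of dfSDCA are random. There are $e^{O(\ell)}$ of them. Each uses fresh randomness and succeeds with high probability, given that the earlier ones succeeded. A union bound makes the total failure probability at most $\zeta$. ∎

### A.5 Proof of Theorems 3 and 4

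*Proof of Theorem 3.* First consider the $(A,1)$-problem $G$ of Section 4, with $\operatorname{tr}K\le n$. We work in the span of the examples, which has dimension at most $n$.

**The scales.** Put $C_k=A^TS_k$ and $M_k=C_kC_k^T$. The matrix $M_k$ has mean $M$. It is a sum of independent positive semidefinite terms of norm at most $n/n_k\le\nu_k/(C\ell)$. Center these terms, multiply on both sides by $(M+\nu_kI)^{-1/2}$, and apply (F2). With high probability, $M\preceq2(M_k+\nu_kI)$ for $1\le k\le m$.

Define $\Pi_0=0$, $\Pi_{m+1}=I$ and $\Pi_k=M_k(M_k+\nu_kI)^{-1}$. Then $A^TT_k=\Pi_kA^T$. For $1\le k\le m$,

$$
\|A(I-\Pi_k)\|^2=\nu_k^2\,\big\|(M_k+\nu_kI)^{-1}M(M_k+\nu_kI)^{-1}\big\|\le2\nu_k.
$$

The bound $2\nu_k$ also holds for $k=0$ and $k=m+1$.

The symmetric matrices $E_k=\Pi_{k+1}-\Pi_k$ satisfy $\sum_{k=0}^mE_k=I$, $\|E_k\|\le1$ and $\|AE_k\|^2\le(1+\sqrt2)^2\nu_k\le6\nu_k$. Since $\nu_k>1/2$ for $k\le m$, we have $\|AE_k\|^2+\|E_k\|^2\le8\nu_k$.

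**Exact steps.** With $g=\nabla G(w)$, Step 3 sets $w^+=w-E_k^2g/(8\nu_k)$. Smoothness of $F$ gives

$$
G(w^+)\le G(w)-\frac{\|E_kg\|^2}{16\nu_k}.
$$

Level $k$ has probability at least $\nu_k/(2n)$. Let $\mathcal E=G(w)-\min G$. By the Cauchy–Schwarz inequality and strong convexity, $\sum_k\|E_kg\|^2\ge\|g\|^2/(m+1)\ge2\mathcal E/(m+1)$. Hence

$$
\mathbf E\,\mathcal E^+\le\Big(1-\frac1{16n(m+1)}\Big)\mathcal E. \tag{11}
$$

**Inexact steps.** To apply $\Pi_k$ to $v=A^Tr$, we solve $Sy=C_k^Tv=S_k^TKr$, where $S=S_k^TKS_k+\nu_kI$. We have $\operatorname{tr}S/\lambda_{\min}(S)\le2n_k$. By (F3) and Markov's inequality, with high probability $O(n_k\ell)$ steps of cost $O(n_k)$ give $\|\hat y-y\|_S\le\delta\|y\|_S$. Here $\delta=c_0n^{-3}$ for a small constant $c_0$. Since $\|y\|_S\le\|v\|$, the error in $\Pi_kv=C_ky$ is at most $\delta\|v\|$.

The error in $E_k^2g$ is then at most $6\delta\|g\|$. The gradient of $G$ is $(n+1)$-Lipschitz, so by (F1) this adds $O(n\delta)\mathcal E$ to $\mathcal E^+$. On the event that no linear solve has failed, (11) therefore holds with $32$ in place of $16$. By Markov's inequality, $t=O(nm\ell)$ steps reach any prescribed relative accuracy $e^{-O(\ell)}$ with high probability.

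**Cost.** A step at level $k$ changes $O(\ell2^k)$ coordinates and costs $\tilde O(n2^k)$ operations. This includes $k=m$, because $2^m\ge n$. By a Chernoff bound, level $k$ is chosen $O(t2^{-k})$ times with high probability. The totals are $\tilde O(n)$ coordinate updates and $\tilde O(n^2)$ operations.

**Acceleration.** If $\kappa\le n$, rescale (P) and repeat the procedure $O(\log(1/\epsilon))$ times. If $\kappa>n$, apply Lemma 3 with $\mu=\lambda$ and $\rho=\kappa\lambda/n$. This generates $\tilde O(\sqrt{\kappa/n}\log(1/\epsilon))$ subproblems, each with $\operatorname{tr}K\le n$ after rescaling.

The iterates and linear terms in Lemma 3 remain in the span of the examples, so we store their coefficients. Each outer step adds $O(n)$ coordinate updates and $O(n^2)$ operations. A union bound over the $e^{O(\ell)}$ random events completes the proof. ∎

*Proof of Theorem 4.* With $\Gamma=\Lambda$, every problem previously sent to dfSDCA, including those in preprocessing, has $\|B\|^2\le2\rho$. Gradient descent solves it to accuracy $e^{-O(\ell)}$ in $O(\ell)$ steps. So the work bound in Appendix A.4 holds with $\vartheta=1$.

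The algorithm now consists of sparse matrix-vector products, sums and coordinatewise operations. Each can be done with linear work and depth $O(\ell)$. To count them, replace $N$ and every $N_k$ in (9) by one. Including preprocessing, this gives $\widehat O(q^{J/2}\log(1/\epsilon))=\widehat O(\sqrt\Lambda\log(1/\epsilon))$ such operations. Dividing the work of each among $b$ processors proves the claim. ∎
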